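# STRONG COMPACT IP FORMULATIONS CAN NEED DOUBLY EXPONENTIAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong integer formulations of a set $X\subseteq\{0,1\}^n$ may need exponentially large coefficients in the original variables, but polynomially many auxiliary variables remove coefficients of this magnitude. We show that, in general, auxiliary variables cannot provide strength, compactness, and moderate coefficients simultaneously. For every fixed integer $\lambda\ge2$, we construct sets $X$ with a polynomial-size extended formulation that cuts off all $\frac1\lambda$-integral points outside $\operatorname{conv}(X)$. Every such formulation with $r$ inequalities and integer data of absolute value at most $\Delta$, however, satisfies $r\log(2\Delta)\ge2^{n^{\Omega(1)}}$. We prove the same separation for formulations whose LP relaxation detects every infeasible fixing of variables. For both notions of strength, doubly exponential coefficients suffice whenever a polynomial-size formulation exists.

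## 1. Introduction

An integer programming (IP) formulation of a set $X\subseteq\{0,1\}^n$ should have a strong LP relaxation, few inequalities, and small coefficients. Hojny [11] quantified the conflict between the first and the last goal. He calls a formulation a $\frac1\lambda$-relaxation if it cuts off every $\frac1\lambda$-integral point outside $\operatorname{conv}(X)$, and he proves that certain knapsack sets need exponentially large coefficients already for $\lambda=2$.

This result concerns the original variables. There, Cramer's rule shows that coefficients with polynomially many digits always suffice, see [2] for facets and [13] for integer formulations. Coefficients of this length disappear once auxiliary variables are allowed, since they can be generated by repeated doubling. It is therefore not clear whether large coefficients are ever inherent in strong formulations. We consider two questions. (Q1) If $X$ has a strong formulation of polynomial size, possibly with auxiliary variables, does it also have one with small coefficients? (Q2) If not, how large do the coefficients have to be?

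We answer (Q1) in the negative for every fixed $\lambda\ge2$. We construct explicit sets that have $\frac1\lambda$-relaxations of polynomial size, although every such relaxation with integer data contains a number with $2^{n^{\Omega(1)}}$ digits. The number of auxiliary variables is unrestricted, and strength is measured in the original space. For (Q2), we show that $2^{n^{O(1)}}$ digits always suffice. Thus, the worst case is doubly exponential in a power of $n$. Both answers also hold for LP-consistency, the notion of strength introduced by Davarnia and Hooker [5].

Lower bounds on extension complexity, e.g., [6, 17], count inequalities and hold for arbitrary real coefficients, so they do not address (Q1). Rothvoß [21] showed that a small real extended formulation of $\operatorname{conv}(X)$ can be rounded to polynomial encoding length without changing its binary solutions. Our result rules out any comparable rounding that preserves the property of being a $\frac1\lambda$-relaxation.

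For monotone sets, LP-consistent formulations correspond to the weak monotone linear programming gates of de Oliveira Oliveira and Pudlák [16], see also Hrubeš [12]. The closest results come from this area. Fleming et al. [7] showed that very small separation margins can make certificates much simpler. De Rezende et al. [20] separated monotone real formulas from monotone Boolean formulas. Sheshadri [24] recently used signed weights to obtain weakly exponential lower bounds for monotone circuits whose gates are rational linear programs. For (Q1), we need a lower bound for a set that *does* have a small formulation. To our knowledge, no superpolynomial gap between the number of inequalities and the encoding length was known for either notion of strength.

Section 2 states the result, constructs the compact formulations, and relates the two notions of strength. Section 3 proves the lower bound. Earlier ideas that enter the proofs are credited where they are used.

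## 2. Coefficients in Strong Extended Formulations

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2.

**Definition 1.** Let $X\subseteq\{0,1\}^n$ be non-empty. A *formulation* of $X$ is a real system $Ax+Bu\le b$ whose projection $Q$ onto the $x$-variables satisfies $X\subseteq Q\subseteq[0,1]^n$. Its *size* is the number of inequalities. It is *integral of height $\Delta$* if all entries of $A,B,b$ are integers of absolute value at most $\Delta$. The formulation is

- a *$\frac1\lambda$-relaxation* if $Q\cap\frac1\lambda\mathbb Z^n\subseteq\operatorname{conv}(X)$;
- *LP-consistent* if every face of $[0,1]^n$ that meets $Q$ contains a point of $X$.

Both properties imply $Q\cap\mathbb Z^n=X$. LP-consistency means that the LP relaxation detects every infeasible subproblem that arises from fixing $x$-variables. Deleting linearly dependent columns of $B$ does not change $Q$, so a formulation of size $r$ needs at most $r$ auxiliary variables.

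We use the height instead of the ratio of coefficients studied in [11]. With auxiliary variables, that ratio can be made arbitrarily close to 1, because $\alpha x_i=(\alpha+N)x_i-Nx_i'$ for a copy $x_i'$ of $x_i$.

**Example 2.** If membership in $X$ is decided by a Boolean circuit of polynomial size, the standard linearization of its gates is a 1-relaxation of polynomial size and height 1, cf. [27].

**Observation 3.** *An integral formulation of size $r$ and height $\Delta$ can be replaced by one of size $O((r+n)\log(2\Delta))$ and height 1 with the same projection.*

To see this, introduce a variable fixed to 1, double all variables repeatedly by equations $u'=u$, $u''=u+u'$, and expand the data in binary. Hence, only coefficients with superpolynomially many digits can be an obstacle. Our main result shows that this obstacle occurs.

**Theorem 4.** *Fix an integer $\lambda\ge2$. There are $\varepsilon>0$ and explicit sets $X\subseteq\{0,1\}^n$, for infinitely many $n$, such that membership in $X$ is decidable in polynomial time and*

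1. *$X$ has an integral $\frac1\lambda$-relaxation of size $n^{O(1)}$;*
2. *every integral $\frac1\lambda$-relaxation of $X$ of size $r$ and height $\Delta$ satisfies $r\log(2\Delta)\ge2^{n^\varepsilon}$.*

*The same statement holds with LP-consistent formulations in place of $\frac1\lambda$-relaxations.*

By Example 2, the statement fails for $\lambda=1$. The proof is completed in Section 3.4.

### 2.1. Compact Formulations from Games

A *game* $\mathcal G$ is an acyclic digraph with integer arc lengths $\ell(p,p')$ and a start position $p_0$. Its sinks are called *leaves* and are numbered $1,\dots,n$. Every other position belongs to one of two players, Max and Min.

Given $x\in\{0,1\}^n$, a leaf $e$ has value $\operatorname{val}_x(e)=0$ if $x_e=1$, and value $-\infty$ otherwise. The value of a position $p$ of Max (Min) is the maximum (minimum) of $\ell(p,p')+\operatorname{val}_x(p')$ over its outgoing arcs. Let
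$$X(\mathcal G)=\{x\in\{0,1\}^n:\operatorname{val}_x(p_0)\ge0\}.$$
Thus, $x\in X(\mathcal G)$ if and only if Max can force a play of non-negative length that ends in a leaf selected by $x$. The following formulation uses the exponential substitution known from mean payoff games [1, 22].

**Proposition 5.** *If $X(\mathcal G)\neq\emptyset$, it has an integral LP-consistent formulation whose size is linear in the number of positions and arcs.*

**Proof.** Let $\tau_p$ be the number of paths from $p$ to a leaf, and let $N$ be an integer larger than all $\tau_p$. Consider the constraints $x\in[0,1]^n$, $u\ge0$, $u_{p_0}\ge1$, and
$$
\begin{aligned}
u_e&\le x_e&&\text{for every leaf }e,\\
u_p&\le N^{\ell(p,p')}u_{p'}&&\text{for every arc }(p,p')\text{ leaving a position of Min},\\
u_p&\le\textstyle\sum_{(p,p')}N^{\ell(p,p')}u_{p'}&&\text{for every position }p\text{ of Max}.
\end{aligned}\tag{1}
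$$
If $x\in X(\mathcal G)$, then $u_p=N^{\operatorname{val}_x(p)}$ is feasible, where $N^{-\infty}=0$.

Conversely, let $(x,u)$ be feasible with $x$ in a face of the cube, and let $y$ be the componentwise largest vertex of this face. Backward induction gives $u_p\le\tau_pN^{\operatorname{val}_y(p)}$. Hence $\operatorname{val}_y(p_0)>-1$, and $y\in X(\mathcal G)$ by integrality of the lengths. Clearing denominators makes the system integral. □

### 2.2. From LP-Consistency to Lattice Refinements

The next result reduces Theorem 4 to its version for LP-consistency.

**Proposition 6.** *Fix $\lambda\ge2$. For every non-empty $X\subseteq\{0,1\}^n$, $n\geq2$, there is an explicit set $X'\subseteq\{0,1\}^{n'}$ with $n\le n'\le n^{O(\lambda)}$ such that membership in $X'$ reduces to membership in $X$ in polynomial time and the following hold.*

1. *An integral LP-consistent formulation of $X$ of size $r$ yields an integral $\frac1\lambda$-relaxation of $X'$ of size $rn^{O(\lambda)}$.*
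2. *An integral $\frac1\lambda$-relaxation of $X'$ of size $r$ and height $\Delta$ yields an integral LP-consistent formulation of $X$ of size at most $r+2n'$ and height $\Delta$.*

**Proof.** Let $w(x)$ be the vector of indicators of $x_S=\alpha$, for all $S\subseteq[n]$ with $|S|\le\lambda$ and all $\alpha\in\{0,1\}^S$. For $j\in[2\lambda]$, let $s^j$ be the binary vector, indexed by the two-element subsets of $[2\lambda]$, that marks the subsets containing $j$. The set $X'=X_1\cup\dots\cup X_{2\lambda}$ consists of points $(s,x,w^2,\dots,w^{2\lambda})$. We put
$$X_1=\{(s^1,x,w(x),\dots,w(x)):x\in X\}.$$
For $j\ge2$, let $j^+$ be the cyclic successor of $j$ in $\{2,\dots,2\lambda\}$. In $X_j$ we have $s=s^j$, the blocks $x$ and $w^j$ are arbitrary binary vectors, $w^{j^+}=\mathbf 1$, and all other blocks vanish.

We use two facts. First, the entries of a convex combination $\sum_j\theta_js^j$ are the sums $\theta_i+\theta_j$. If they lie in $\frac1\lambda\mathbb Z$, then so do all $\theta_i-\theta_j$ and $2\theta_j$. Consequently,
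$$\theta\in\tfrac1\lambda\mathbb Z^{2\lambda}\quad\text{or}\quad\theta=\tfrac1{2\lambda}\mathbf 1.\tag{2}$$

Second, for $z\in[0,1]^n\cap\frac1\lambda\mathbb Z^n$, let $F(z)$ be the smallest face of the cube containing $z$. Let $\hat z\in\mathbb R^{n'}$ have $x$-block $z$ and all other entries $\frac1\lambda$.

(∗) If $x\in F(z)$ and $0\le w\le\mathbf 1$, then $\hat z$ is the average of $(s^1,x,w,\dots,w)$ and one point from each $\operatorname{conv}(X_j)$, $j\ge2$.

Indeed, take $w^j=\mathbf 1-w$ and the $x$-block $(2\lambda z-x)/(2\lambda-1)\in[0,1]^n$.

*Part 2.* Add the equations $s=s^1$ and $w^2=\dots=w^{2\lambda}$ to the given system, and let $Q$ be the projection onto $x$. Then $X\subseteq Q\subseteq[0,1]^n$. Suppose $Q$ meets a face $F$, and let $z\in F$ have all free coordinates equal to $\frac1\lambda$. By (∗), the given relaxation contains $\hat z$, so $\hat z\in\operatorname{conv}(X')$. Its $s$-block forces weight $\frac1{2\lambda}$ on $X_1$ in every convex combination. Hence $F$ contains a point of $X$.

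*Part 1.* Let $Ax+Bu\le b$ be LP-consistent with projection $Q$. As in [23], introduce probability distributions $\pi_S$ on $\{0,1\}^S$, $|S|\le2\lambda$, with consistent marginals. For $|S|<\lambda$ and $\alpha\in\{0,1\}^S$, require
$$A\xi+Bu^{S,\alpha}\le\pi_S(\alpha)\,b,\qquad\text{where }\xi_i=\pi_{S\cup\{i\}}(x_S=\alpha,\ x_i=1).$$
Let $Q_1$ consist of the points $(s^1,x,w,\dots,w)$ in which $x$ and $w$ list the corresponding probabilities. Then $X_1\subseteq Q_1$, and $S=\emptyset$ shows $x\in Q$.

We claim that such a point lies in $\operatorname{conv}(X_1)$ if $tw$ is integral for some $t\in[\lambda]$. In this case, every $\pi_S$ with $|S|\le\lambda$ has at most $\lambda$ points in its support. Start with $S=\emptyset$ and add elements to $S$ as long as this enlarges the support. The process stops with $|S|<\lambda$. Each $\alpha$ in the support of $\pi_S$ then determines every $x_i$, which defines a binary point $x^\alpha\in Q$. Thus $x^\alpha\in X$. Considering $\pi_{S\cup S'}$ for $|S'|\le\lambda$ gives $(x,w)=\sum_\alpha\pi_S(\alpha)(x^\alpha,w(x^\alpha))$, as claimed.

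By Balas' construction [3], $Q'=\operatorname{conv}(Q_1\cup X_2\cup\dots\cup X_{2\lambda})$ is the projection of an integral system of size $rn^{O(\lambda)}$. Write a $\frac1\lambda$-integral point of $Q'$ as a convex combination, with weights $\theta$, of $(s^1,x,w,\dots,w)\in Q_1$ and points of the sets $\operatorname{conv}(X_j)$. We show that it lies in $\operatorname{conv}(X')$. We may assume $\theta_1>0$, and we distinguish the cases in (2).

If $\theta\in\frac1\lambda\mathbb Z^{2\lambda}$, then $\theta_j=0$ for some $j\ge2$. The block $w^j$ shows that $\lambda\theta_1w$ is integral, so the claim applies.

If $\theta=\frac1{2\lambda}\mathbf 1$, all entries of the $w$-blocks lie in $[\frac1{2\lambda},\frac3{2\lambda}]$ and thus equal $\frac1\lambda$. Hence the point is some $\hat z$, and $x\in Q\cap F(z)$. By LP-consistency, $F(z)$ meets $X$, and (∗) gives $\hat z\in\operatorname{conv}(X')$. □

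### 2.3. An Upper Bound on the Coefficients

To answer (Q2), we use the following result of Basu, Pollack, and Roy [4, Theorem 4.1.2]. Suppose a non-empty subset of $\mathbb R^q$ is defined by finitely many strict polynomial inequalities of degree at most $\delta\geq2$ with integer coefficients of at most $L$ bits. Then it contains a rational point whose coordinates have $L\delta^{O(q)}$ bits.

**Proposition 7.** *Fix $\lambda$. If $X$ has a real $\frac1\lambda$-relaxation of size $r$, it has an integral one of size at most $3r+2n$ and height $2^{2^{(r+n)^{O(1)}}}$. The same holds for LP-consistent formulations.*

**Proof.** Assume that there are at most $r$ auxiliary variables. Rescale them such that every $x\in X$ has a feasible $u$ with $\|u\|_\infty\le1$, and add the bounds $\|u\|_\infty\le1$ and $x\in[0,1]^n$. Finitely many lattice points or faces have to be cut off. By compactness, they remain cut off after a small increase of all entries of $b$. The system then keeps the required properties for all data $(A,B,b)$ in an open set.

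These properties only concern the feasibility of finitely many systems in which some $x_i$ are fixed to multiples of $\frac1\lambda$. By Farkas' lemma and Cramer's rule, they are determined by the signs of the subdeterminants of the augmented matrices. After scaling by $\lambda$, these are integer polynomials in at most $r(n+r+1)$ data entries, whose degrees and coefficient lengths are polynomial in $r+n$.

Choose data in the open set at which none of the non-zero polynomials vanishes. The cited theorem provides rational data with the same signs and $2^{(r+n)^{O(1)}}$ bits. Clearing denominators proves the assertion. □

## 3. Lower Bounds on Coefficients in Compact Formulations

We construct games $\mathcal G_k$ with $k^{O(1)}$ positions, at least $k$ leaves, and arc lengths of $k^{O(1)}$ bits. The following bound applies even to formulations with real data.

**Theorem 8.** *Let $k$ be sufficiently large. Consider an LP-consistent formulation of $X(\mathcal G_k)$, and choose a feasible point $(x,u(x))$ for every $x\in X(\mathcal G_k)$. There are more than $2^{3k/4}$ pairs $(t,j)$, $j\in\mathbb Z$, such that the slack of the $t$-th inequality at one of these points lies in $[2^j,2^{j+1})$.*

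The game follows a path through a grid. The path starts with color zero, keeps its color, and has to end with a positive color, so it violates a local rule somewhere. We construct a signed measure under which these violations cancel. If the slacks have few orders of magnitude, the formulation cannot distinguish color zero from the exponentially many positive colors. This allows us to turn the signed measure into a feasible point on an infeasible face of the cube.

Throughout, $k$ is large and
$$d=2k^3,\quad W=33d^2,\quad h=k+3+d(2d+2),\quad\nu=hW(W+1),$$
$$m=(16\nu d)^2,\quad M=4^W,\quad\Lambda=(2\nu m)^{k+1}.$$
Note that $\Lambda=2^{O(k\log k)}$, so $\Lambda^{O(k)}=2^{o(d)}$.

### 3.1. The Game

The underlying rules are a variant of the colored local search principle [15, 26]. As in [20], we exploit that a single large number can carry many equalities.

Consider a grid of *cells* with $h$ layers and $W$ columns. The *root* $o$ is a fixed cell of layer 1. Each cell $v$ has a *pointer* $s_v\in\{0,\dots,W\}$ and a *color* $c_v\in\{0,\dots,2^W-1\}$. It is *dead* if $s_v=0$ and *live* otherwise. A live cell outside layer $h$ points to the cell in column $s_v$ of the next layer.

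An assignment of pointers and colors to a set $U\ni o$ of cells is *admissible* if

- (A1) the root is live, and no cell of $U$ points to a dead cell of $U$;
- (A2) the root and the dead cells of $U$ have color 0;
- (A3) two cells of $U$ have the same color if they are connected, ignoring directions, by the arcs from cells of $U$ to the cells they point to;
- (A4) every live $v\in U$ in layer $h$ satisfies $2^{s_v-1}\le c_v<2^{s_v}$.

We encode a cell $v$ by one *color coordinate* $z_v=c_v\in\mathbb Z_M$ and $W$ *bit coordinates* $z_{(v,j)}\in\mathbb Z_2$, where $z_{(v,j)}=1$ if and only if $s_v\ge j$. There are $\nu$ coordinates, with groups $\Gamma_i\in\{\mathbb Z_2,\mathbb Z_M\}$. Put $\Gamma=\prod_{i\in[\nu]}\Gamma_i$ and $\Gamma_J=\prod_{i\in J}\Gamma_i$. For $|J|\le k$, let $U(J)$ consist of the root and the cells with a coordinate in $J$. Let $Z_J\subseteq\Gamma_J$ be the set of restrictions to $J$ of encodings of admissible assignments to $U(J)$.

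Let $\Omega_i=[m]\times\Gamma_i$ and $\Omega=\prod_i\Omega_i$, with points $\omega=(I,a)$. Let $Y$ denote a tuple of tables $Y_i:[m]\to\Gamma_i$. We put
$$Y(I)=(Y_i(I_i))_{i\in[\nu]},\qquad z(\omega,Y)=a-Y(I)\in\Gamma.$$
In the game, elements of $\mathbb Z_M$ are read as integers in $[0,M)$. We call $Y$ *regular* if all entries of its color tables are smaller than $M-2^W$. A uniformly random $Y$ is regular with probability at least $1-\nu m2^{-W}=1-o(1)$.

The moves of $\mathcal G_k$ are *statements*, by Max about $\omega$ and by Min about $Y$. The game does not depend on $\omega$ or $Y$, so a player may state any value in the relevant range. Min's statements refer to the indices stated by Max. There are two subroutines.

- To *read* a bit coordinate $i$, Max states $I_i$ and $a_i$, and Min states $Y_i(I_i)$. The result is $a_i-Y_i(I_i)\in\mathbb Z_2$.
- To *compare* an integer $q$ of Max with an integer $q'$ of Min, where $|q|,|q'|<2M$, the play first traverses an arc of length $-2M$. Then, for $t=0,\dots,\log(2M)$, Max states the $t$-th binary digit of $q+2M$, and Min states that of $q'+2M$. If the digits differ, the play stops. Otherwise, it traverses an arc of length $2^t$ times the digit.

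The game proceeds as follows.

- (G1) Put $v=o$. Read $(o,1)$ and stop if the result is 0. Max states $I_o$. Compare $a_o$ with $Y_o(I_o)$.
- (G2) Put $j=1$. While $j<W$ and reading $(v,j+1)$ gives 1, increase $j$.
- (G3) If $v$ is not in layer $h$, let $v'$ be the cell in column $j$ of the next layer. Read $(v',1)$ and stop if the result is 0. Max states $I_{v'}$. Compare $a_{v'}-a_v$ with $Y_{v'}(I_{v'})-Y_v(I_v)$. Put $v=v'$ and return to (G2).
- (G4) If $v$ is in layer $h$, Max states the parity of $\alpha=\lfloor a_v/2^{j-1}\rfloor$. Let $\beta$ be the member of $\lfloor Y_v(I_v)/2^{j-1}\rfloor+\{1,2\}$ with the stated parity. Compare $-2^{j-1}\alpha$ with $-2^{j-1}\beta$, and move to the *final leaf*.

A position stores the current place in this program, including $v,j,t$, and only the following statements:

- the index $I_v$ and the readings of $(v,j)$ and $(v,j+1)$, as far as they have been made;
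- the statements of the current step (G1), (G3), or (G4), except for digits from earlier rounds of a comparison.

Hence the game is acyclic and has $k^{O(1)}$ positions. Each position at which the play stops is a *stop leaf*. Arcs into stop leaves receive as length the sum of the absolute lengths of all other arcs. Unspecified lengths are 0.

Let $x(\omega)$ select the final leaf and those stop leaves at which all stored statements of Max are true for $\omega$. Let $y(Y)$ select all leaves except those stop leaves at which all stored statements of Min are true for $Y$. We call $f:\Omega\to\mathbb R$ *null for $Y$* if there is a set $J$ with $|J|\le k$ such that $z(\omega,Y)_J\notin Z_J$ whenever $f(\omega)\ne0$.

**Lemma 9.** *We have $x(\omega)\in X(\mathcal G_k)$ and $y(Y)\notin X(\mathcal G_k)$ for all $\omega$ and $Y$. If $Y$ is regular and $y_e(Y)=0$, then $\omega\mapsto x_e(\omega)$ is null for $Y$.*

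**Proof.** If Max is truthful, the play ends in a leaf selected by $x(\omega)$. At a stop leaf, its length is non-negative by construction. At the final leaf, the length telescopes to $a_v-2^{j-1}\alpha\ge0$. If Min is truthful, the play ends in a leaf not selected by $y(Y)$, or in the final leaf with length $Y_v(I_v)-2^{j-1}\beta<0$.

For the last assertion, let $J$ consist of the at most five coordinates mentioned at $e$. Suppose that $x_e(\omega)=1$, so all stored statements are true, and that $z(\omega,Y)_J$ comes from an admissible assignment. By regularity, $a_v=Y_v(I_v)+c_v$ holds over the integers for the color coordinates in $J$. A stop in (G1) contradicts (A1) or (A2). In (G3) and (G4), the stored readings imply $s_v=j$. A stop in (G3) thus contradicts (A1) or (A3). In (G4), condition (A4) implies $\alpha=\beta$, so no stop occurs. □

### 3.2. A Signed Measure

For a signed measure $D$ on $\Gamma$, let $D_J$ be its marginal on $\Gamma_J$, with positive and negative parts $D_J^+$ and $D_J^-$. A *box* in $\Gamma_J$ is a set
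$$C=\Big\{g_0+\sum_{j=1}^et_jg_j:\ t_j\in\mathbb Z,\ 0\le t_j<n_j\Big\},\qquad 0\le e\le k,\tag{3}$$
where $g_j\in\Gamma_J$ and all these sums are distinct.

**Lemma 10.** *There is a signed measure $D$ on $\Gamma$ with the following properties.*

- (D1) *$D(\Gamma)\ge1$ and $\sum_z|D(z)|\le4$.*
- (D2) *Let $|J|\le k$. An event has measure 0 if it prescribes a value outside $Z_J$ for $z_J$, together with the values of all color coordinates and of at most $d$ further bit coordinates.*
- (D3) *If $|S|\le d$, then $D_S^-$ has total mass at most $2^{-d}$.*
- (D4) *If $|J|\le k$, then $Z_J$ is the union of a family $\mathcal C_J$ of at most $\Lambda$ boxes, and for $C'\subseteq C\in\mathcal C_J$,*
$$D_J(C')\ge\Lambda^{-1}|C'|/|C|-2^{1-d}.$$

The first step below uses interpolation at squares as in [25]. The second is an explicit dual version of the stage-by-stage argument of Göös et al. [9].

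**Proof.** *Step 1: extrapolation.* Let $W_0=32d^2$. Lagrange interpolation at $1$ and at $8i^2$, $i\in[2d]$, gives numbers $\kappa_t$, $t\in[W_0]$, with
$$\sum_t\kappa_tp(t)=p(0)\quad\text{for all polynomials }p\text{ of degree at most }2d.\tag{4}$$
Here $\kappa_t=0$ outside the interpolation points, $\kappa_1>0$, and
$$|\kappa_{8i^2}|=\frac1{8i^2-1}\cdot\frac{2\,(2d)!^2}{(2d-i)!\,(2d+i)!}\le\frac2{7i^2}.$$
Thus, the negative parts satisfy $\eta:=\sum_t\kappa_t^-\le\pi^2/21<\frac12$.

*Step 2: random paths.* Consider $W_0$ columns. Divide the layers $k+3,\dots,h-1$ into $d$ *stages* of $2d+2$ layers each. The cells in the last layer of a stage are its *exits*. Fix an *entry* in the first layer of stage 1. Choose independent uniform entries in the first layers of the other stages and in layer $h$. Within each stage, join consecutive layers by independent uniform perfect matchings. They form $W_0$ disjoint *tracks*.

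For $j\le d$ and $t\in[W_0]^j$, define a distribution $P_t$ on pointers as follows. In each stage $i\le j$, choose a uniform set of $t_i$ tracks that contains the track starting at the entry. Their cells are live and point along the tracks, and their exits point to the next entry. All other cells are dead. Put
$$\Psi_j^\pm=\sum_{t\in[W_0]^j}\kappa_{t_1}^-\cdots\kappa_{t_{j-1}}^-\kappa_{t_j}^\pm P_t,\qquad\Psi_j=\Psi_j^+-\Psi_j^-,\qquad\Psi=\sum_{j=1}^d\Psi_j.$$
The masses of $\Psi_j^+$ and $\Psi_j^-$ are $\eta^{j-1}(1+\eta)$ and $\eta^j$. So $\Psi$ has total mass at least 1 and total variation at most 4.

Let $\mathcal E$ be an event prescribing the pointers of at most $2d$ cells. We claim that
$$\Psi_j(\mathcal E)=0\qquad\text{if }\mathcal E\text{ prescribes a live exit of stage }j,\tag{5}$$
$$\Psi_{j+1}(\mathcal E)=\Psi_j^-(\mathcal E)\qquad\text{if it does not, and }j<d.\tag{6}$$
Both rely on the following fact. For $0\le t\le W_0$, the probability that a uniform set of $t$ tracks contains $q$ given tracks and avoids $q'$ others is a polynomial in $t$ of degree $q+q'$. It vanishes at 0 if $q>0$. The degree bound also holds, for $t\geq1$, when one track is forced.

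For (5), some layer of stage $j$ other than the last contains no cell of $\mathcal E$. The matching leaving this layer is not observed. Hence the live cells of the next layer form a uniform $t_j$-set that is independent of the earlier part of $\mathcal E$. Therefore, $P_t(\mathcal E)$ is a product of two polynomials in $t_j$, of total degree at most $2d$. The second vanishes at 0 because of the live exit. Now (4) gives (5).

For (6), the part of $\mathcal E$ in the first $j$ stages does not involve the entry of stage $j+1$. It is thus independent of the remaining part, for which the live tracks of stage $j+1$ form a uniform $t_{j+1}$-set. By (4), summing with weights $\kappa_{t_{j+1}}$ has the same effect as making this stage dead. This proves (6).

Let $R_j=\sum_{i\ge j}\Psi_i(\mathcal E)$. For $j<d$, Equations (5) and (6) give $R_j=R_{j+1}$ or $R_j=\Psi_j^+(\mathcal E)+R_{j+2}$. Since $R_{d+1}=0$ and $R_d\ge-\Psi_d^-(\mathcal E)$, backward induction yields
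$$\Psi(\mathcal E)\ge-\Psi_d^-(\mathcal E).\tag{7}$$

*Step 3: patterns.* A *pattern* $\pi$ is an assignment of pointers satisfying (A1) to a set $U\ni o$ of at most $k+1$ cells. There are at most $(\nu+1)^{k+1}\le\Lambda$ patterns.

The live cells of $U$ and the cells they point to form disjoint trees. Each tree is directed towards an *end*, which lies outside $U$ or is a live cell of $U$ in layer $h$. The tree of the root ends outside $U$, in a layer at most $k+2$. In an admissible coloring, this tree and the dead cells have color 0. Every other tree has a single color. This color ranges over the interval in (A4) if the end lies in $U$, and over $\{0,\dots,2^W-1\}$ otherwise.

Define $D_\pi$ as follows.

- Give the trees other than the root's independent uniform *non-zero* colors from their ranges.
- If such a tree ends outside $U$, continue it to layer $h$ along a private unused column, keeping its color $c$. Give its last cell the pointer $1+\lfloor\log c\rfloor$.
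- Continue the tree of the root along a private unused column to layer $k+2$. From there, point to the entry of an independent copy of $\Psi$ on $W_0$ further unused columns. All these cells have color 0.
- All remaining cells are dead and have color 0.

There are enough columns because $W\ge W_0+3(k+1)$. Let $D$ be the average of the measures $D_\pi$, transferred to $\Gamma$ by the encoding.

Property (D1) is inherited from $\Psi$. Property (D3) follows by summing (7), since $\Psi_d^-$ has mass at most $2^{-d}$.

For (D2), fix $\pi$, the random colors, and a summand $\Psi_j$. All color coordinates are now constant. Split the given event according to the pointers of $U(J)$ and of the cells owning the further bits. These are at most $d+k+1\le2d$ cells. Every configuration in the support is admissible on $U(J)$, unless $U(J)$ contains a live exit of stage $j$. Each part of the event therefore misses the support or has measure 0 by (5).

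For (D4), let $\pi$ be a pattern on $U(J)$. The restrictions of its admissible colorings form a box $C$, with one generator for each non-root tree having a color coordinate in $J$. The generator is the incidence vector of these coordinates. These boxes have union $Z_J$. The marginal $(D_\pi)_J$ is a multiple, by a factor of at least 1, of a probability distribution on $C$. As we only excluded color 0, this distribution gives $C'$ probability at least $|C'|/|C|-k2^{-W}$. Every other pattern gives $C'$ measure at least $-2^{-d}$ by (7). Averaging proves (D4). □

### 3.3. Transferring the Measure

From now on, $Y$ is uniformly random and $\mu$ is the uniform distribution on $\Omega$. For $f:\Omega\to\mathbb R$ and uniform $I\in[m]^\nu$, define
$$T_zf(Y)=\mathbb E_I\,f(I,Y(I)+z),\qquad Tf(Y)=\sum_{z\in\Gamma}D(z)\,T_zf(Y).$$
Since $Y(I)+z$ is uniform, (D1) implies
$$\mathbb E_Y|Tf(Y)|\le4\int|f|\,d\mu.\tag{8}$$

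We first show that $T$ is almost non-negative. The argument adapts the decomposition into dense sets of [10, 14].

A *frame* is a pair $\varphi=(J,I_J)$ with $J\subseteq[\nu]$ and $I_J\in[m]^J$. Its *order* is $|J|$, and we write $Y(\varphi)=(Y_i(I_i))_{i\in J}$. There are at most $\Lambda$ frames of order at most $k$. A non-empty set $P\subseteq\Omega$ is a *piece* with frame $\varphi$ and *core* $\sigma\in\Gamma_J$ if

- all $\omega\in P$ satisfy $\omega_J=(I_J,\sigma)$;
- for every $S$ disjoint from $J$, the marginal on $\Omega_S$ of the uniform distribution on $P$ has density at most $2^{|S|}$ with respect to the uniform distribution on $\Omega_S$.

Its *weight* is $\operatorname{wt}(P)=\mu(P)\,|\Omega_J|$.

**Observation 11.** *Every non-empty $E\subseteq\Omega$ contains a piece of order at most $\log(1/\mu(E))$ and weight at least $\mu(E)$.*

Indeed, choose $J$ and $\bar\omega\in\Omega_J$ to maximize $2^{-|J|}\mu(E\mid\omega_J=\bar\omega)$, and take $P=\{\omega\in E:\omega_J=\bar\omega\}$. Comparison with $J\cup S$ gives the density bound. Comparison with $\emptyset$ gives the other two bounds.

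**Lemma 12.** *Let $f:\Omega\to[0,2]$. Let $\mathcal P$ be a family of disjoint pieces of order at most $d/2$ on which $f\ge1$. Then*
$$Tf(Y)\ge\frac23\sum_{P\in\mathcal P}\operatorname{wt}(P)\,m^{-|J_P|}\,D_{J_P}^+\big(\sigma_P-Y(\varphi_P)\big)-\operatorname{err}(Y),$$
*where $\operatorname{err}\ge0$ and $\mathbb E\operatorname{err}\le26\cdot2^{-d/2}$.*

**Proof.** Consider first $f=1_P$ for a single piece of order at most $d/2$. Put $\zeta=\sigma-Y(\varphi)$, and let $g^S\le2^{|S|}$ be the marginal densities of $P$. Let $\mu_i$ be uniform on $\Omega_i$, and let $\hat\mu_i$ be uniform on $\{(q,Y_i(q)+z_i):q\in[m]\}$. Expanding $\hat\mu_i=\mu_i+(\hat\mu_i-\mu_i)$ gives
$$T1_P(Y)=\operatorname{wt}(P)\,m^{-|J|}\sum_{z:\,z_J=\zeta}D(z)\sum_{S\subseteq[\nu]\setminus J}F_S(z_S),\tag{9}$$
where $F_S(z_S)=\int g^S\,d\bigotimes_{i\in S}(\hat\mu_i-\mu_i)$ and $F_\emptyset=1$.

The measure $\hat\mu_i-\mu_i$ is the average over $q\in[m]$ of the point mass at $(q,Y_i(q)+z_i)$ minus the uniform distribution on $\{q\}\times\Gamma_i$. Thus, for fixed $z$, $F_S$ is an average of terms indexed by $I_S\in[m]^S$. Each term has absolute value at most $4^{|S|}$, depends only on the entries $Y_i(I_i)$, $i\in S$, and has mean zero in each of them.

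A product of $d$ such terms has mean zero unless, in each coordinate, every index that occurs is repeated. In one coordinate, this holds for at most $m^{d/2}(d/2)^d$ of the $m^d$ index tuples. With $\theta=1/(4\nu)$, we obtain
$$\mathbb E\,F_S^d\le(2d/\sqrt m)^{d|S|}=(\theta/2)^{d|S|}.$$

For $1\le|S|\le d/2$, let $\tilde F_S$ be $F_S$ truncated to $[-\theta^{|S|},\theta^{|S|}]$. Then $\mathbb E|F_S-\tilde F_S|\le\theta^{|S|}2^{-d}$. For larger $S$, put $\tilde F_S=0$ and use $\mathbb E|F_S|\le\theta^{|S|}$. As $\sum_{|S|=j}\theta^j\le4^{-j}$, we have
$$\sum_{S\ne\emptyset}\theta^{|S|}\le\tfrac13,\qquad\sum_{S\ne\emptyset}\mathbb E|F_S-\tilde F_S|\le2^{-d}.$$
Since $|D_{J\cup S}|=D_{J\cup S}+2D_{J\cup S}^-$, the double sum in (9) is at least
$$\tfrac23D_J^+(\zeta)-D_J^-(\zeta)-2\sum_{1\le|S|\le d/2}\theta^{|S|}D_{J\cup S}^-(z_J=\zeta)-\sum_{z:\,z_J=\zeta}|D(z)|\sum_{S\ne\emptyset}|F_S-\tilde F_S|.$$
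The vector $\zeta$ is uniform on $\Gamma_J$ and independent of the functions $F_S$. By (D1) and (D3), the three subtracted terms have total expectation at most $6\cdot2^{-d}/|\Gamma_J|$. Hence the asserted inequality holds for $1_P$ with expected error at most $6\cdot2^{-d}\mu(P)$.

By Observation 11, every set $E$ is a disjoint union of pieces of order at most $d/2$ and a remainder of measure less than $2^{-d/2}$. Together with (8), this gives $\mathbb E(T1_E)^-\le10\cdot2^{-d/2}$. Integrating over level sets yields $\mathbb E(Tf')^-\le20\cdot2^{-d/2}$ for all $f':\Omega\to[0,2]$. Apply this to $f'=f-\sum_{P\in\mathcal P}1_P$ and add the bounds for the pieces. □

A formulation can cut off a face by an arbitrarily small margin, so approximate feasibility does not suffice. The next lemma makes the value of null functions exactly zero. It is a quantitative form of the rank argument for span programs [18, 19].

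**Lemma 13.** *Let $\mathcal F$ be a finite family of functions on $\Omega$. There are functions $w_Y:\Omega\to\mathbb R$ such that*

1. *$T(w_Yf)(Y)=0$ whenever $f\in\mathcal F$ is null for $Y$;*
2. *$\mathbb E_Y\,T_z(|1-w_Y|)(Y)\le\sqrt{|\mathcal F|\,2^{-d}}$ for every $z\in\Gamma$.*

**Proof.** Let $\mathcal B$ be the set of bit coordinates. We define $w_Y$ separately for each value of $\omega$ on the color coordinates. Fix such a value, and regard the members of $\mathcal F$ as elements of $L^2(\Omega_{\mathcal B})$ with the uniform distribution. For $S\subseteq\mathcal B$, put
$$\chi_{Y,S}(\omega)=\prod_{i\in S}(-1)^{a_i-Y_i(I_i)},\qquad\chi_Y=\chi_{Y,\mathcal B}.$$
Let $\mathcal H$ be the span of the functions $f\chi_{Y,\mathcal B\setminus S}$ over all $f\in\mathcal F$, all $Y$, and all $|S|>d$. For fixed $f$ and $S$, they span a space of dimension at most $m^{|\mathcal B|-|S|}$. Hence
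$$\dim\mathcal H\le|\mathcal F|\,m^{|\mathcal B|}\sum_{j>d}(\nu/m)^j\le|\mathcal F|\,m^{|\mathcal B|}\,2^{-d}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and set $w_Y=1-\chi_Y\cdot\Pi\chi_Y$.

For $f\in\mathcal F$ and $|S|>d$,
$$\langle w_Yf,\chi_{Y,S}\rangle=\langle\chi_Y-\Pi\chi_Y,\ f\chi_{Y,\mathcal B\setminus S}\rangle=0.$$
These inner products are the Fourier coefficients of $z_{\mathcal B}\mapsto\mathbb E_{I_{\mathcal B}}(w_Yf)(I_{\mathcal B},Y(I)_{\mathcal B}+z_{\mathcal B})$. Average over the indices of the color coordinates. It follows that, for fixed color coordinates of $z$, the function $z\mapsto T_z(w_Yf)(Y)$ is a sum of functions of at most $d$ bits. If $f$ is null with witness $J$, this function is unchanged by multiplication with the indicator of $z_J\notin Z_J$. So (D2) proves the first assertion.

As functions of $Y$, the signs $\prod_{i\in\mathcal B}(-1)^{Y_i(I_i)}$ for distinct $I_{\mathcal B}$ are orthonormal. Therefore $\mathbb E_Y\langle\chi_Y,g\rangle^2\le m^{-|\mathcal B|}\|g\|_2^2$ for every $g$. Summing over an orthonormal basis of $\mathcal H$ gives
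$$\mathbb E_Y\|\Pi\chi_Y\|_2^2\le|\mathcal F|\,2^{-d}.$$
Adding $z_i$ to all entries of each bit table $Y_i$ preserves the distribution of $Y$ and changes $\chi_Y$ only by a sign. Thus, the expectation of $|\Pi\chi_Y|$ at $(I_{\mathcal B},Y(I)_{\mathcal B}+z_{\mathcal B})$ does not depend on $z_{\mathcal B}$. It consequently equals $\mathbb E_Y\|\Pi\chi_Y\|_1\le\sqrt{|\mathcal F|2^{-d}}$. The color tables are independent of the bit tables, so the second assertion follows. □

It remains to exclude functions that are neither null nor significantly positive. Let $\gamma=\Lambda^{-4}$. For a box (3), put $b_j=\lfloor\gamma n_j\rfloor$ and
$$K_C=\Big\{\sum_jt_jg_j:0\le t_j\le b_j\Big\},\qquad C^\circ=\Big\{g_0+\sum_jt_jg_j:b_j\le t_j<n_j-b_j\Big\}.$$
Then
$$|K_C|\ge\gamma^k|C|,\qquad C^\circ+K_C-K_C\subseteq C.\tag{10}$$
The *density* of a subset of $\Gamma_J$ is its cardinality divided by $|\Gamma_J|$.

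**Lemma 14.** *For every $V\subseteq\Gamma_J$ and every box $C$, the set $(V-C)\setminus(V-C^\circ)$ has density at most $4k\gamma$.*

**Proof.** For any set $V'$ and group element $g$, let $\alpha_t$ be the density of $\bigcup_{0\le j<t}(V'-jg)$. Then $\alpha_{t+1}-\alpha_t$ is the density of $V'\setminus\bigcup_{j=1}^t(V'+jg)$. These increments are non-increasing and sum to at most 1, so $\alpha_{t+1}-\alpha_t\le1/(t+1)$.

Pass from $C^\circ$ to $C$ one generator at a time. The $j$-th side grows by $2b_j$ from a length of at least $n_j/2$. This adds density at most $4b_j/n_j\le4\gamma$. □

For $E\subseteq\Omega$ and a frame $\varphi=(J,I_J)$ of order at most $k$, let $\Sigma(E,\varphi)$ be the set of cores of pieces $P\subseteq E$ with frame $\varphi$ and weight at least $2^{-k}$. Call $\sigma\in\Gamma_J$ *rich* for $(E,\varphi)$ if
$$|\Sigma(E,\varphi)\cap(\sigma+K_C-K_C)|\ge\Lambda^{-3}|K_C|\qquad\text{for all }C\in\mathcal C_J.$$
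A point $(I,a)$ is *supported* by $E$ if $a_J$ is rich for $(E,(J,I_J))$ for some $J$ with $|J|\le k$. The following deletion of exceptional points is in the spirit of [8].

**Lemma 15.** *For $E_1,\dots,E_R\subseteq\Omega$, there is $G\subseteq\Omega$ with $\mu(\Omega\setminus G)\le2^{1-k}R$ such that, for every $i$, each point of $G\cap E_i$ is supported by $G\cap E_i$.*

**Proof.** Start with $G=\Omega$. While some $G\cap E_i$ contains a point that it does not support, delete this point from $G$ and charge it to $i$. It suffices to show that the points charged to a fixed $i$ have measure less than $2^{1-k}$.

Suppose otherwise. By Observation 11, they contain disjoint pieces of order at most $k$ and weight at least $2^{-k}$, with total measure at least $2^{-k}$. The pieces with a given frame and core have total measure at most $1/|\Gamma_J|$. So for some frame $\varphi$, their cores form a set $\Sigma$ of density at least $2^{-k}/\Lambda\ge\Lambda^{-2}$.

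Keep one piece $P_\sigma$ for each $\sigma\in\Sigma$, and order $\Sigma$ by the time at which the first point of $P_\sigma$ was deleted. Just before that time, all $P_{\sigma'}$ with $\sigma'\ge\sigma$ were contained in $G\cap E_i$, but $\sigma$ was not rich. Hence there is a box $C=C(\sigma)\in\mathcal C_J$ such that fewer than $\Lambda^{-3}|K_C|$ elements $\sigma'\ge\sigma$ lie in $\sigma+K_C-K_C$.

Fix $C$. Every translate of $K_C$ contains fewer than $\Lambda^{-3}|K_C|$ elements with $C(\sigma)=C$, as we see by considering the first such element in it. Averaging over translates shows that these elements have density less than $\Lambda^{-3}$. Since $|\mathcal C_J|\le\Lambda$, the density of $\Sigma$ is less than $\Lambda^{-2}$, a contradiction. □

### 3.4. Proof of the Lower Bound

**Proof of Theorem 8.** Suppose that there are $R\le2^{3k/4}$ pairs $i=(t,j)$ as in the statement. Let $\operatorname{sl}_t(\omega)$ be the slack of the $t$-th inequality at $(x(\omega),u(x(\omega)))$, and put
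$$E_i=\{\omega:2^j\le\operatorname{sl}_t(\omega)<2^{j+1}\}.$$
Choose $G$ by Lemma 15, so that $\mu(\Omega\setminus G)=o(1)$. The function $f_i=2^{-j}\operatorname{sl}_t\cdot1_{G\cap E_i}$ takes values in $[1,2)$ on $G\cap E_i$.

For each point of $G\cap E_i$, fix a set $J$ witnessing that it is supported. This partitions $G\cap E_i$ and gives a decomposition $f_i=\sum_Jf_{i,J}$. Apply Lemma 13 to the family of all $f_{i,J}$ and all functions $1_G\,x_e(\cdot)$. It has $O(\Lambda^2)$ members.

With probability $1-o(1)$, the following hold simultaneously, for all $i$ and all frames $\varphi=(J,I_J)$ of order at most $k$.

- (a) $Y$ is regular, and $T1_G(Y)\ge\frac12$.
- (b) $|T(w_Yf)(Y)-Tf(Y)|\le2^{-d/4}$ for all $f:\Omega\to[0,2]$.
- (c) $Tf_i(Y)\ge\frac2{3\Lambda}D_J^+\big(\Sigma(G\cap E_i,\varphi)-Y(\varphi)\big)-2^{-d/4}$.
- (d) For $C\in\mathcal C_J$, if $Y(\varphi)+C$ contains an element that is rich for $(G\cap E_i,\varphi)$, then so does $Y(\varphi)+C^\circ$.

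The bound in (a) follows from $T1=D(\Gamma)\ge1$, (8), and Markov's inequality. The left-hand side of (b) is at most $2\sum_z|D(z)|\,T_z(|1-w_Y|)(Y)$, which has expectation $O(\Lambda2^{-d/2})$. For (c), apply Lemma 12 with one piece of weight at least $2^{-k}$ for each core in $\Sigma(G\cap E_i,\varphi)$, and use $(2m)^k\le\Lambda$. The total failure probability is $O(\Lambda^22^{-d/4})$. Finally, $Y(\varphi)$ is uniform, so Lemma 14 bounds the total failure probability of (d) by $4k\gamma\Lambda^3=o(1)$.

Fix such a $Y$. We claim that $T(w_Yf_i)(Y)\ge0$ for every $i$, and distinguish two cases.

(1) Suppose that $Y(\varphi)+Z_J$ contains a rich element for some frame $\varphi$. By (D4) and (d), there is a rich element in $Y(\varphi)+C^\circ$ for some $C\in\mathcal C_J$. By (10), the set $C'=C\cap(\Sigma(G\cap E_i,\varphi)-Y(\varphi))$ satisfies $|C'|\ge\Lambda^{-3}\gamma^k|C|$. Now (D4), (b), and (c) give
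$$T(w_Yf_i)(Y)\ge\frac2{3\Lambda}\big(\Lambda^{-4k-4}-2^{1-d}\big)-2\cdot2^{-d/4}>0,$$
because $\Lambda^{O(k)}=2^{o(d)}$.

(2) Otherwise, let $f_{i,J}(I,a)\neq0$. Then $a_J$ is rich for the frame $\varphi=(J,I_J)$, so $a_J-Y(\varphi)\notin Z_J$. Hence every $f_{i,J}$ is null for $Y$, and Lemma 13 gives $T(w_Yf_i)(Y)=0$.

Define the linear functional $\Phi(f)=T(w_Y1_Gf)(Y)$. By (a) and (b), $\Phi(1)>0$. Since $1_G\operatorname{sl}_t=\sum_j2^jf_{(t,j)}$, the claim gives $\Phi(\operatorname{sl}_t)\ge0$ for all $t$. Apply $\Phi/\Phi(1)$ coordinatewise to $\omega\mapsto(x(\omega),u(x(\omega)))$. The result $(\bar x,\bar u)$ satisfies every inequality of the formulation.

By Lemmas 9 and 13, $\bar x_e=0$ whenever $y_e(Y)=0$. Thus $\bar x$ lies in the face $\{x\in[0,1]^n:x\le y(Y)\}$. This face contains no point of $X(\mathcal G_k)$, because the value of the game is monotone in $x$ and $y(Y)\notin X(\mathcal G_k)$. This contradicts LP-consistency. □

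**Proof of Theorem 4.** Let $X=X(\mathcal G_k)$, which has dimension $k\le n\le k^{O(1)}$. Backward induction decides membership in polynomial time, and Proposition 5 gives an integral LP-consistent formulation of polynomial size.

Consider any integral LP-consistent formulation of size $r$ and height $\Delta$, where $B$ has linearly independent columns. For $x\in X$, choose $u(x)$ as a vertex of $\{u:Bu\le b-Ax\}$. By Cramer's rule, every non-zero slack is a quotient of two positive integers that are at most $(r+1)!\,(n+1)\Delta^{r+1}$. Hence there are $O(r^2\log(2rn\Delta))$ pairs as in Theorem 8. If $r\log(2\Delta)<2^{k/3}$, this number is $O(k2^{2k/3})$, which is impossible for large $k$. Therefore
$$r\log(2\Delta)\ge2^{k/3},$$
which proves the statement for LP-consistency.

For $\frac1\lambda$-relaxations, take the set $X'$ of Proposition 6, whose dimension $n'$ is polynomial in $k$. Part 1 gives an integral $\frac1\lambda$-relaxation of polynomial size. By Part 2, every integral $\frac1\lambda$-relaxation of $X'$ satisfies $(r+2n')\log(2\Delta)\ge2^{k/3}$. Thus $r\log(2\Delta)\ge2^{(n')^\varepsilon}$ for a suitable $\varepsilon=\varepsilon(\lambda)>0$ and all large $k$. □

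## 4. Conclusions and Outlook

For fixed $\lambda\ge2$, a set can have a $\frac1\lambda$-relaxation with polynomially many inequalities and no $\frac1\lambda$-relaxation of polynomial encoding length. The same holds for LP-consistency. This answers (Q1). Regarding (Q2), Theorem 4 and Proposition 7 show that the height needed in compact strong formulations is $2^{2^{n^{\Theta(1)}}}$ in the worst case. Since (1) is monotone in $x$, the result also separates the number of constraints of a monotone linear program from its encoding length.

Our sets are constructed for this purpose, and the exponent $\varepsilon$ is very small. It would be interesting to find the same behavior in a classical problem, or to reach height $2^{2^{\Omega(n)}}$.

We make no claim about formulations that project exactly onto $\operatorname{conv}(X)$. Our proof rules out even LP-consistency at polynomial encoding length, whereas exact formulations can be approximated very accurately by rounding [21]. Deciding whether they can need superpolynomially many digits thus seems to require a different argument.

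## References

[1] M. Akian, S. Gaubert, A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.* 22, 2012.

[2] N. Alon, V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 1997.

[3] E. Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods* 6, 1985.

[4] S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43, 1996.

[5] D. Davarnia, J. N. Hooker. Consistency for 0–1 programming. arXiv:1812.02215.

[6] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.

[7] N. Fleming, M. Göös, S. Grosser, R. Robere. On semi-algebraic proofs and algorithms. ECCC TR22-003.

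[8] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.

[9] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao. Separations in proof complexity and TFNP. *FOCS*, 2022.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.

[11] C. Hojny. Strong IP formulations need large coefficients. *Discrete Optim.* 39:100624, 2021.

[12] P. Hrubeš. On ε-sensitive monotone computations. ECCC TR19-034.

[13] V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154, 2015.

[14] P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.

[15] J. Krajíček, A. Skelley, N. Thapen. NP search problems in low fragments of bounded arithmetic. *J. Symbolic Logic* 72, 2007.

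[16] M. de Oliveira Oliveira, P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory* 11, 2019.

[17] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

[18] T. Pitassi, R. Robere. Lifting Nullstellensatz to monotone span programs over any field. *STOC*, 2018.

[19] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10, 1990.

[20] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. arXiv:2001.02144.

[21] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142, 2013.

[22] S. Schewe. From parity and payoff games to linear programming. *MFCS*, 2009.

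[23] H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

[24] K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.

[25] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[26] N. Thapen. A tradeoff between length and width in resolution. *Theory Comput.* 12, 2016.

[27] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
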